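\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\St}{St}
\newcommand{\GS}{\mathcal{GS}}
\newcommand{\Sh}{\mathcal{S}}

\title{Beyond Dense: Optimal Depth of Orthogonal\\ Group-and-Shuffle Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group-and-Shuffle matrices are products of block-diagonal factors and fixed permutations. Gorbunov et al.\ proved that, with $b\times b$ blocks, exactly $d=\lceil\log_b n\rceil$ factors are needed to make all entries of an $n\times n$ product nonzero. We strengthen this theorem by asking that entire columns take prescribed values. We show that the same $d$ factors, with orthogonal blocks, send any unit vector to any other. We then prove that the optimal number of factors for $k$ orthonormal vectors is $\Theta(d+k/b)$, uniformly in $n$, $b$ and $k$, and that it equals $(2+o(1))k/(b-1)$ when $bd\ll k\ll n$. In particular, a constant number of factors with blocks of size $\sqrt n$, separated by perfect shuffles, represents every product of $\sqrt n$ Householder reflections exactly. The proof combines the solution of the Kadison--Singer problem with amplitude amplification.
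\end{abstract}

\section{Introduction}

Orthogonal fine-tuning adapts a pretrained weight by multiplying it by a trainable orthogonal matrix \cite{oft}. To keep the cost low, this matrix is given a structure: block-diagonal \cite{oft}, block butterfly \cite{boft}, a short product of Householder reflections \cite{hra}, or Group-and-Shuffle ($\GS$) \cite{gs}. The theoretical advantage of $\GS$-matrices is expressed by Theorem~2 of Gorbunov et al.\ \cite{gs}: with $r$ blocks of size $b$, they become dense after $1+\lceil\log_b r\rceil$ factors, whereas block butterflies take $1+\lceil\log_2 r\rceil$.

Density, however, only says that each input influences each output. It does not say that a desired transformation can be performed, even on a few vectors. Guarantees of the latter kind can be extracted from parallel QR algorithms \cite{cmr,tiled,tsqr}. But once the number of vectors is comparable to the block size, these algorithms merge a bounded number of groups at a time, and the term $\log_2 r$ returns. In this paper we show that it can always be replaced by $\log_b r$, which gives the optimal depth for every number of vectors.

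The construction has two stages. We first make a shallow product carry a constant fraction of the desired map, with the remainder sent to spare coordinates. Five uses of this product and its transpose then cancel the remainder exactly.

Our contributions:
\begin{itemize}
\item We upgrade the conclusion of \cite[Theorem 2]{gs} from density to transitivity on the unit sphere, with the same permutations and no additional factors (Theorem~\ref{th:one}).
\item We determine the optimal depth for $k$ vectors up to an absolute constant for all parameters (Theorem~\ref{th:main}), and up to a factor $1+o(1)$ when $b\log_b n\ll k\ll n$ (Theorem~\ref{th:sharp}).
\item When $b$ and $r$ are powers of the same integer, we show that the perfect shuffle handles $b$ vectors within a constant multiple of the depth needed for density (Theorem~\ref{th:shuffle}).
\end{itemize}

\section{Dense $\GS$-matrices}

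Throughout the paper $b\ge2$, $r\ge1$, $n=br$, $1\le k\le n$, and
\[
d=1+\lceil\log_b r\rceil=\lceil\log_b n\rceil .
\]
All implied constants are absolute, and $\|\cdot\|$ is the spectral norm. We write $\St(n,k)$ for the set of real $n\times k$ matrices with orthonormal columns. The matrix formed by the first $k$ columns of the identity is denoted by $E$.

A \emph{factor} is a block-diagonal matrix with $r$ orthogonal blocks of size $b\times b$. Fixed permutation matrices $P_1,\dots,P_{m+1}$ define a \emph{$\GS$ class of depth $m$}, namely the set of all products
\[
P_{m+1}B_mP_m\cdots B_1P_1,\qquad B_1,\dots,B_m\ \text{factors}.
\]
The permutation recommended in \cite{gs} is the perfect shuffle
\[
Pe_i=e_{\sigma(i)},\qquad \sigma(i)=(i\bmod r)\,b+\lfloor i/r\rfloor,\qquad 0\le i<n .
\]
We denote the corresponding class by $\Sh_m=\{PB_m\cdots PB_1\}$. Theorem~2 of \cite{gs}, which is stated for unconstrained blocks, says that $d$ block-diagonal matrices separated by shuffles can form a matrix without zero entries, and that fewer cannot, whatever the permutations.

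\section{$k$-universal $\GS$ classes}

\subsection{Definition and main result}

\begin{definition}
A $\GS$ class is \emph{$k$-universal} if, for all distinct indices $j_1,\dots,j_k$ and every $Y\in\St(n,k)$, it contains a matrix whose columns $j_1,\dots,j_k$ form $Y$. We let $m_k$ be the smallest depth of a $k$-universal class.
\end{definition}

The permutations are chosen once, as a function of $b,r,k$. Only the blocks may depend on the target.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that, for all $b,r,k$,
\[
\max\Bigl\{d,\ \frac{2k}{b-1}\Bigl(1-\frac{k+1}{2n}\Bigr)\Bigr\}\ \le\ m_k\ \le\ C\Bigl(d+\frac kb\Bigr).
\]
Hence $m_k=\Theta(d+k/b)$. Moreover, some $\GS$ class of depth at most $C(d+k/b)$ contains every orthogonal matrix $Q$ with $\rank(Q-I)\le k$.
\end{theorem}

The lower bound is elementary, and we give it now. The upper bound is proved in Section~\ref{sec:many}.

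\subsection{Lower bounds}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}]
As in \cite{gs}, a column of a product of $m$ factors has at most $b^m$ nonzero entries, so $m_k\ge d$. Next, the blocks range over a manifold of dimension $mn(b-1)/2$, which must map smoothly onto $\St(n,k)$. By Sard's theorem,
\[
mn(b-1)/2\ \ge\ nk-k(k+1)/2 .
\]
This is the second bound. It is at least $k/(2b)$, because $(k+1)/(2n)\le3/4$.
\end{proof}

\begin{remark}
For unconstrained $b\times b$ blocks the same argument gives $m\ge\max\{d,k/(4b)\}$. Thus dropping the orthogonality of the blocks reduces the optimal depth by at most a constant factor.
\end{remark}

We will see that $m_1=d$. The next statement shows that the coefficient of $d$ must exceed one as soon as $k\ge2$.

\begin{prop}\label{prop:two}
For $k\ge2$, the depth $m=m_k$ satisfies $m\,b^{2m+1}\ge n(n-1)^2$. In particular, $m_k\ge(3/2-o(1))\,d$ as $d\to\infty$.
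\end{prop}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

\section{Shuffle classes of depth $d$}

As in \cite{boft,gs}, we view a product as a layered graph in which blocks are joined by wires, one wire per coordinate. Number the blocks of a factor, and the outputs of a block, from zero. The shuffle sends output $c$ of block $u$ to block $(bu+c)\bmod r$ of the next factor. Therefore the $b^{d-1}$ paths from block $u$ of the first factor end in the blocks
\[
(b^{d-1}u+c)\bmod r,\qquad 0\le c<b^{d-1},
\]
of the $d$-th factor. Since $b^{d-1}\ge r$, the number $N_{uv}$ of these paths that end in block $v$ satisfies
\begin{equation}\label{eq:paths}
1\le N_{uv}\le 2b^{d-1}/r .
\end{equation}

\begin{theorem}\label{th:one}
For any permutation matrices $P_L,P_R$ and unit vectors $x,y\in\mathbb R^n$, there is $A\in P_L\Sh_dP_R$ with $Ax=y$. All its blocks can be taken in $SO(b)$. In particular, $m_1=d$.
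\end{theorem}
\begin{proof}
Absorb the outer permutations into $x$ and $y$. By \eqref{eq:paths}, we can choose a path from each input $j$ to each output $i$. Give it the weight $x_j^2y_i^2$, and let $f(e)$ be the total weight of the chosen paths through a wire $e$. Then $f$ equals $x_j^2$ on input $j$ and $y_i^2$ on output $i$, and at every block the incoming and outgoing weights have the same sum.

Assign the value $x_j$ to input $j$, the value $y_i$ to output $i$, and $\sqrt{f(e)}$ to each internal wire $e$. At every block, the incoming and outgoing vectors have equal norms. As $b\ge2$, some matrix in $SO(b)$ maps the former to the latter. These blocks give $Ax=y$.
\end{proof}

Taking $x=e_j$ and $y=e_i$ shows that each entry of $A$ is a nonzero analytic function on the connected manifold $SO(b)^{rd}$. So almost every choice of rotations gives a dense matrix, which recovers the density statement of \cite{gs}.

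The upper bound in \eqref{eq:paths} gives a second property of the same class.

\begin{lemma}\label{lem:flat}
For every $Y\in\St(n,k)$ there is $F\in\Sh_d$ such that each row of $FY$ has squared norm at most $2k/n$.
\end{lemma}
\begin{proof}
The $b$ rows entering a block can be given equal norms by an orthogonal transformation. Indeed, if the squared norms differ, take one row below their mean and one above it. By continuity, a plane rotation of these two rows brings one of them to the mean. Repeat with the remaining rows.

Choose all blocks in this way, one factor after another. The total squared norm entering a block of the first factor is then divided equally among the $b^{d-1}$ paths from it. Since $\|Y\|_F^2=k$, by \eqref{eq:paths} each block of the last factor receives at most $2k/r$, which it divides among $b$ rows.
\end{proof}

\section{$\GS$ classes of optimal depth}\label{sec:many}

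\subsection{Building blocks}

It is convenient to allow groups of unequal sizes.

\begin{definition}
A \emph{network} of depth $m$ on $w\le n$ wires is a sequence of $m$ partitions of the wires into groups of size at most $b$. It \emph{realizes} all products $L_m\cdots L_1$ in which the \emph{layer} $L_i$ is orthogonal and block-diagonal with respect to the $i$-th partition.
\end{definition}

Networks can be concatenated, or run in parallel on disjoint sets of wires. The reversed network realizes the transposed matrices.

Everything realized by a network of depth $m$ on $n$ wires lies in one $\GS$ class of depth $2m$. To see this, note that a layer whose groups all have size $b$ is a single factor conjugated by a fixed permutation. In any other layer, merge groups until at most one has size $\le b/2$. At most $2r$ groups remain, and we divide them into two families of at most $r$ groups. Each family extends to a partition into $r$ groups of size $b$, on which we act by the identity on the added wires.

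The following constructions are standard; see \cite{benes} for (b) and \cite{sk} for (c).

\begin{lemma}\label{lem:std}
For every $w\le n$ there are networks on $w$ wires that realize:
\begin{enumerate}
\item[(a)] a matrix with any prescribed unit first column, in depth at most $d$;
\item[(b)] every permutation matrix, in depth at most $2d-1$;
\item[(c)] every orthogonal matrix, in depth $O(1+w/b)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:std}.
\end{proof}

The one deep result that we use is the partition theorem of Marcus, Spielman and Srivastava.

\begin{lemma}[{\cite[Corollary 1.5]{mss}}]\label{lem:mss}
Let $u_1,\dots,u_w\in\mathbb C^k$ satisfy $\sum_iu_iu_i^*=I$ and $\|u_i\|^2\le\delta$ for all $i$. For every positive integer $t$ there is a partition $S_1,\dots,S_t$ of the indices such that
\[
\Bigl\|\sum_{i\in S_j}u_iu_i^*\Bigr\|\le\Bigl(\frac1{\sqrt t}+\sqrt\delta\Bigr)^2,\qquad j=1,\dots,t .
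\]
\end{lemma}

The last tool is oblivious amplitude amplification \cite{bhmt,bccks,gslw}, which we state as a matrix identity.

\begin{lemma}\label{lem:amp}
Let $U$ be orthogonal, let $\Pi$ be a diagonal projector, and let $\alpha=\pi/(4p+2)$ for an integer $p\ge1$. Suppose that $\Pi UE=(\sin\alpha)Z$, where $Z$ has orthonormal columns. Then
\[
\bigl(U(2EE^\top-I)U^\top(I-2\Pi)\bigr)^p\,UE=Z .
\]
\end{lemma}
\begin{proof}
The matrix $Z'=(I-\Pi)UE/\cos\alpha$ has orthonormal columns, and $Z^\top Z'=0$. Put $V_\varphi=(\sin\varphi)Z+(\cos\varphi)Z'$, so that $UE=V_\alpha$ and $V_\varphi^\top V_\psi=\cos(\varphi-\psi)I$. The matrix $I-2\Pi$ sends $V_\varphi$ to $V_{-\varphi}$. The matrix $U(2EE^\top-I)U^\top=2V_\alpha V_\alpha^\top-I$ sends $V_{-\varphi}$ to
\[
2\cos(\alpha+\varphi)V_\alpha-V_{-\varphi}=V_{\varphi+2\alpha}.
\]
After $p$ rounds we reach $V_{(2p+1)\alpha}=V_{\pi/2}=Z$.
\end{proof}

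Both $2EE^\top-I$ and $I-2\Pi$ are diagonal sign matrices, so each is a single layer.

\subsection{The construction}

\begin{prop}\label{prop:core}
Let $w\le n$ be a multiple of $b$, and let $k\le w$. There is a network on $w$ wires, of depth $O(d+k/b)$, that for every $Y\in\St(w,k)$ realizes a matrix $W$ with $WE=Y$.
\end{prop}
\begin{proof}
If $w<2k$, use Lemma~\ref{lem:std}(c). Otherwise put $t=\lfloor w/(2k)\rfloor$ and cut the wires into fixed consecutive intervals $J_1,\dots,J_t$, each of length between $2k$ and $4k$. Call the first $k$ wires of an interval its \emph{head}, and let $\Pi$ be the projector onto all heads. By Lemma~\ref{lem:std}(c), one network of depth $O(1+k/b)$ realizes all orthogonal matrices that are block-diagonal with respect to the intervals.

\emph{Step 1: balancing.} Lemma~\ref{lem:flat}, applied with $w/b$ in place of $r$, gives a matrix $F$ such that the rows of $FY$ have squared norms at most $2k/w\le1/t$. Up to a permutation of its rows, which does not affect this bound, $F$ is realized by a fixed network of depth at most $d$. By Lemma~\ref{lem:mss}, the rows of $FY$ can be divided into $t$ parts, each forming a matrix of squared spectral norm at most $4/t$.

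Let $\Gamma$ be a permutation matrix that lists the rows part by part, and let $Y_j$ consist of the rows of $\Gamma FY$ in $J_j$. If $J_j$ meets $\nu_j$ parts, then $\|Y_j\|^2\le4\nu_j/t$. Two partitions of a line into at most $t$ intervals have at most $2t-1$ nonempty intersections. Thus $\sum_j\nu_j\le2t-1$, and
\begin{equation}\label{eq:eight}
\gamma^2:=\sum_{j=1}^t\|Y_j\|^2\le8 .
\end{equation}

\emph{Step 2: freeing wires.} QR decompositions of the $Y_j$ give an orthogonal matrix $H$, block-diagonal with respect to the intervals, such that $Z=H\Gamma FY$ vanishes outside the heads. Let $Z_j$ be the $k\times k$ submatrix of $Z$ on the head of $J_j$. Then $\|Z_j\|=\|Y_j\|$.

\emph{Step 3: producing a multiple of $Z$.} Define a unit vector $a\in\mathbb R^t$ by $a_j=\|Z_j\|/\gamma$. For each $c=1,\dots,k$, apply Lemma~\ref{lem:std}(a) with first column $a$ to the $t$ wires that occupy position $c$ in the heads. These $k$ networks run in parallel. They realize a matrix $T$ such that $TE$ equals $a_jI_k$ on the head of $J_j$ and vanishes outside the heads.

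Put $s=\sin(\pi/10)$, and note that $s<1/\sqrt8$. Let $C_j=sZ_j/a_j$, or $C_j=0$ if $a_j=0$. By \eqref{eq:eight}, $\|C_j\|\le s\gamma<1$. Since $|J_j|\ge2k$, there is an orthogonal matrix $D_j$ on $J_j$ whose first $k$ columns are
\[
\begin{pmatrix}C_j\\ (I-C_j^\top C_j)^{1/2}\\ 0\end{pmatrix}.
\]
For $D=\diag(D_1,\dots,D_t)$ and $U=DT$ we get $\Pi UE=sZ$.

\emph{Step 4: amplification.} Lemma~\ref{lem:amp} with $p=2$ gives a matrix $V$ with $VE=Z$. It is a product of five copies of $U$ or $U^\top$ and four sign matrices. Hence
\[
W=F^\top\Gamma^\top H^\top V
\]
satisfies $WE=Y$. We realize $\Gamma$ by Lemma~\ref{lem:std}(b). Then none of the networks used depends on $Y$, and their total depth is at most $8d+O(1+k/b)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:main}]
Let $Q$ be orthogonal with $\rank(Q-I)\le k$. Choose a $k$-dimensional subspace containing $\ker(Q-I)^\perp$. The matrix $Q$ fixes its orthogonal complement pointwise, and therefore preserves the subspace. Apply Proposition~\ref{prop:core} with $w=n$ to an orthonormal basis $Y$ of this subspace. Then
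\begin{equation}\label{eq:conj}
Q=W\diag(Q_0,I_{n-k})W^\top,\qquad Q_0\in O(k).
\end{equation}
The middle matrix is realized by Lemma~\ref{lem:std}(c). So a single $\GS$ class of depth $O(d+k/b)$ contains all such $Q$.

Now let $X,Y\in\mathbb R^{n\times k}$ satisfy $X^\top X=Y^\top Y$. Some product $Q$ of at most $k$ reflections maps $X$ to $Y$. Indeed, once the first $i-1$ columns agree, the reflection exchanging the current $i$-th column with its target fixes the earlier ones, because the Gram matrices are equal. Such a product has $\rank(Q-I)\le k$, so it lies in our class. Taking $X=(e_{j_1},\dots,e_{j_k})$ shows that the class is $k$-universal.
\end{proof}

\subsection{The leading constant}

When $k/b$ dominates $d$, we can match the parameter count asymptotically. We first eliminate most rows of the target with almost no wasted parameters. The freed wires then allow many copies of Proposition~\ref{prop:core} to run in parallel, which makes the remaining work negligible.

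\begin{theorem}\label{th:sharp}
Suppose that $\theta=\max\{bd/k,\ k/n\}\le1$. Then
\[
m_k=\bigl(1+O(\theta^{1/4})\bigr)\frac{2k}{b-1}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

The scale $bd$ cannot be lowered: since $m_k\ge d$, the relation $m_k\sim2k/(b-1)$ fails for $k=o(bd)$.

\subsection{Using only the perfect shuffle}

The permutations above vary from factor to factor. For common sizes, such as powers of two, one can instead use the class of \cite{gs} without modification.

\begin{theorem}\label{th:shuffle}
There is an absolute constant $C'$ with the following property. If $b$ and $r$ are powers of the same integer and $m\ge C'd\lceil k/b\rceil$, then $\Sh_m$ contains every orthogonal $Q$ with $\rank(Q-I)\le k$. In particular, $\Sh_m$ is $k$-universal.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:shuffle}.
\end{proof}

By Theorem~\ref{th:main}, this depth has the optimal order among all choices of permutations whenever $k=O(b)$ or $d=O(1)$.

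\subsection{Comparison to parallel QR decompositions}

An elimination schedule for the QR decomposition of an $n\times k$ matrix, read backwards, is a network producing any $Y\in\St(n,k)$. The greedy tiled algorithm \cite[Theorem 1]{tiled} with tiles of size $\lfloor b/2\rfloor$, together with Lemma~\ref{lem:std}(b), gives
\[
m_k=O(1+k/b+\log_2r).
\]
For $k\le b/2$, a reduction tree as in \cite{tsqr}, with $\lfloor b/k\rfloor$ children per node, gives $m_k=O(1+\log r/\log(b/k))$. These bounds already have the right order if $b$ is bounded, if $k\ge b\log_2r$, or if $k\le b^{1-\varepsilon}$ for a fixed $\varepsilon>0$. In between they lose a factor of up to $\log b$, which Theorem~\ref{th:main} removes.

For example, let $b=r=k=\sqrt n$. Two factors give density, and the tiled bound gives $k$-universality with $O(\log n)$ factors. By Theorem~\ref{th:shuffle}, a number of factors independent of $n$ suffices, with perfect shuffles between them.

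\section{Applications}

Consider orthogonal fine-tuning, where a frozen weight $W^0$ with $n$ rows is replaced by $QW^0$. Let $Q$ range over the class in the last statement of Theorem~\ref{th:main}. This class has $O(nk+nbd)$ parameters and contains every adapter made of $k$ Householder reflections \cite{hra}.

Let $Q_\star$ be an arbitrary orthogonal matrix. For any $k$ inputs, collected in $X$, the class contains a $Q$ that maps $Q_\star^\top X$ to $X$. Then $(QW^0)^\top X=(Q_\star W^0)^\top X$, so the structured adapter reproduces the unrestricted one on these inputs. Alternatively, choose $Q$ to agree with $Q_\star$ on the $k$ leading left singular vectors of $W^0$. Then $Q-Q_\star$ annihilates the rank-$k$ truncation of $W^0$, and
\[
\|QW^0-Q_\star W^0\|\le2\sigma_{k+1}(W^0),
\]
where $\sigma_{k+1}$ is the $(k+1)$-st singular value.

\section{Concluding remarks}

The depth $\lceil\log_bn\rceil$ was known to be the threshold for density. It is also the exact threshold for controlling one vector and, up to a constant, for controlling as many as $b\log_bn$ vectors. Beyond that point the number of parameters is the only obstruction. It would be interesting to know whether the perfect shuffle attains depth $O(d+k/b)$ for all $b,r,k$, and to find the leading constant of $m_k$ for $2\le k=O(bd)$.

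\section{Limitations}

The absolute constants are large, and we have not optimized them. Lemma~\ref{lem:mss} is used as an existence statement, so we make no claim about the cost of finding the blocks or about gradient training. Apart from Theorem~\ref{th:one}, blocks range over the whole of $O(b)$, and we do not restrict them to the image of the Cayley transform anywhere.

\appendix

\section{Related work}

\textbf{Structured orthogonal matrices.} The $\GS$ class \cite{gs} generalizes Monarch matrices \cite{monarch}. Besides the density theorem, \cite{gs} proves that an orthogonal product of two block-diagonal matrices can be written with orthogonal blocks. Aliev and Rakhuba \cite{ar} extend this to three. We use neither result, as our blocks are orthogonal by construction. For $b=2$ and $n$ a power of two, Dao et al.\ \cite{kal} produce any unit vector from a coordinate vector with one orthogonal butterfly, and so express a Householder reflection with two. This is the closest precursor of Theorem~\ref{th:one} and of \eqref{eq:conj}.

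\textbf{Parallel QR decomposition.} Parallel Givens orderings were studied in \cite{sk,mc,cmr}, and block versions in \cite{tsqr,tiled}. For $b=2$, the upper bounds in Theorems~\ref{th:main} and~\ref{th:sharp} are essentially contained in that literature; for instance, \cite{cmr} obtains $(2+o(1))k$ steps when $n=o(k^2)$. Our contribution is that the bounds hold uniformly in the block size. The schedule in Lemma~\ref{lem:sparse} is a $b$-row version of the greedy ordering of \cite{mc,cmr}.

\textbf{Quantum algorithms.} Embedding a scaled map in a unitary and then amplifying it is a standard technique \cite{bhmt,bccks,gslw}. The square-root saving in Lemma~\ref{lem:spare} is modelled on Rosenthal's synthesis of a unitary from its columns \cite{ros}. In our setting the main task is to make the scaling an absolute constant without adding wires, which is the purpose of \eqref{eq:eight}.

\textbf{Switching networks.} Lemma~\ref{lem:std}(b) is the Clos--Bene\v{s} construction \cite{benes}. It is also classical that binary shuffle-exchange networks of logarithmic depth realize all permutations \cite{parker}. Appendix~\ref{app:shuffle} includes a proof of the version we need.

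\section{Proof of Proposition~\ref{prop:two}}\label{app:two}

A $k$-universal class is $2$-universal. So for any inputs $j_1\ne j_2$ and outputs $i_1\ne i_2$ it contains a matrix $A$ with
\[
Ae_{j_1}=(e_{i_1}+e_{i_2})/\sqrt2,\qquad Ae_{j_2}=(e_{i_1}-e_{i_2})/\sqrt2 .
\]
We claim that some block is reachable from both inputs and reaches both outputs.

Pass the matrix $(e_{j_1},e_{j_2})$ through the factors of $A$, so that each wire carries a row in $\mathbb R^2$. If a block is not reachable from one of the two inputs, its rows span at most a line. The same holds if it does not reach one of the two outputs, as we see by applying the transposed factors to the final matrix, which has only two nonzero rows. If the claim failed, every row leaving a block would therefore be a multiple of a row entering it. All final rows would then be multiples of $(1,0)$ or $(0,1)$, a contradiction.

A block in factor $\ell$ is reachable from at most $b^\ell$ inputs and reaches at most $b^{m-\ell+1}$ outputs. It thus serves at most $b^{2m+2}/4$ choices of the two unordered pairs. Hence $mr\,b^{2m+2}\ge n^2(n-1)^2$, which is the stated inequality. Taking logarithms gives $2m+\log_2m\ge3d-6$. \qed

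\section{Proof of Lemma~\ref{lem:std}}\label{app:std}

If $w\le b$, one layer suffices in all three cases. For (a) and (b) with $w>b$, split the wires into $\lceil w/b\rceil$ consecutive groups, all of size $b$ except the last, which has size $b'\le b$.

(a) Recursively produce, on the first wires of the groups, the norms of the corresponding pieces of the target vector. One more layer turns each norm into its piece. The depth is $\lceil\log_bw\rceil\le d$.

(b) Given a permutation $\tau$, form a bipartite multigraph with an edge from the group of $j$ to the group of $\tau(j)$ for each $j$. Add $b-b'$ dummy edges between the two copies of the last group. The graph is $b$-regular, so by K\H{o}nig's theorem it splits into $b$ perfect matchings. The dummy edges lie in distinct matchings, which we number $b'+1,\dots,b$.

The first layer moves each $j$, within its group, to the position given by the number of its matching. For each $c$, in parallel, the wires in position $c$ are then permuted recursively according to matching $c$. Every element is now in its destination group, and a last layer puts it in place. The depth is $2\lceil\log_bw\rceil-1$.

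(c) Cut the rows and the columns of the given matrix into $h=O(1+w/b)$ consecutive sets of size $\lfloor b/2\rfloor$, the last possibly smaller. For $1\le j<i\le h$, annihilate tile $(i,j)$ at time $h-i+2j-1$ by an orthogonal transformation of tile rows $i-1$ and $i$. This is possible by the QR decomposition, and it involves at most $b$ wires.

Simultaneous operations have distinct values of $i$ of the same parity, so they use disjoint rows. When tile $(i,j)$ is treated, exactly the tile columns $1,\dots,j-1$ have been cleared in both rows, so no earlier zero is destroyed. After at most $2h$ layers the matrix is orthogonal and block upper triangular. It is therefore block-diagonal, and is itself a layer. Reversing the eliminations gives the required network. \qed

\section{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}

\begin{lemma}\label{lem:sparse}
Let $M$ be an integer with $g=M(b-1)/2-k>0$. There are a network of depth $M$ on $n$ wires, with all groups of size $b$, and a set $J$ of wires with
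\[
\frac{|J|}{n}\le\frac{Mb^2}{3g^2}+\frac{M^2b}{rg},
\]
such that for every $Y\in\mathbb R^{n\times k}$ the network realizes a matrix $G$ for which $GY$ vanishes outside the rows in $J$.
\end{lemma}
\begin{proof}
We define integer labels $\ell_t(i)$ of the wires, starting from $\ell_0=0$. To form layer $t$, sort the wires by $\ell_{t-1}$ and cut the list into $r$ groups of size $b$. In a group whose smallest label is $a$, assign the new labels $a,a+1,\dots,a+b-1$. The labels and groups do not depend on $Y$, and $0\le\ell_t\le t(b-1)$.

We can choose the blocks so that, after layer $t$, row $i$ vanishes in its first $\min\{\ell_t(i),k\}$ columns. Indeed, all rows of a group vanish in the first $\min\{a,k\}$ columns, and a QR decomposition of the remaining columns gives the required staircase. So we may take $J=\{i:\ell_M(i)<k\}$.

To bound $|J|$, let $i_0$ be a uniformly random wire, and let $i_t$ be uniform in the group of layer $t$ that contains $i_{t-1}$. Each $i_t$ is uniformly distributed, and
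\[
\ell_M(i_M)=\sum_{t=1}^M\xi_t-\sum_{t=1}^M\Delta_t .
\]
Here the $\xi_t$ are independent and uniform on $\{0,\dots,b-1\}$, and $\Delta_t\ge0$ is the excess of $\ell_{t-1}(i_{t-1})$ over the smallest label in its group. Since the groups are consecutive in sorted order, the differences between their largest and smallest labels sum to at most $(t-1)(b-1)$. Hence $\mathbb E\Delta_t\le(t-1)b/r$, and $\mathbb E\sum_t\Delta_t\le M^2b/(2r)$.

The sum $\sum_t\xi_t$ has mean $k+g$ and variance at most $Mb^2/12$. If $i_M\in J$, then either $\sum_t\xi_t<k+g/2$ or $\sum_t\Delta_t>g/2$. The inequalities of Chebyshev and Markov bound the probabilities of these events by the two terms in the statement.
\end{proof}

\begin{lemma}\label{lem:spare}
Let $N\ge k$ be a multiple of $b$, and let $q$ be an integer with $1\le q\le k$ and $(q+1)N\le n$. There is a network on $n$ wires, of depth
\[
O\Bigl(\sqrt q\,d+\frac{k}{\sqrt q\,b}\Bigr),
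\]
that realizes a matrix $W$ with $WE=Z$ for every $Z\in\St(n,k)$ supported on the first $N$ rows.
\end{lemma}
\begin{proof}
Take disjoint sets $K_1,\dots,K_{q+1}$ of $N$ wires, where $K_1$ consists of the first $N$. Split the columns of $Z$, restricted to $K_1$, into $q$ nonempty batches $Z^{(1)},\dots,Z^{(q)}$ of at most $\lceil k/q\rceil$ columns each. Split a vector $x\in\mathbb R^k$ accordingly. Put $p=\lceil\sqrt q\,\rceil$ and $\alpha=\pi/(4p+2)$, so that $\sin\alpha\le1/\sqrt q$. We build a matrix $U$, independent of $x$, by following its action on $Ex$.
\begin{enumerate}
\item A permutation moves $x^{(j)}$ to the first wires of $K_j$, for $j\le q$.
\item Proposition~\ref{prop:core}, applied to these sets in parallel, puts $Z^{(j)}x^{(j)}$ on $K_j$.
\item For each $i\le N$, act on the $i$-th wires of $K_1,\dots,K_q$ by a matrix with first row $(1,\dots,1)/\sqrt q$, using the reverse of Lemma~\ref{lem:std}(a). Now $K_1$ carries the first $N$ entries of $Zx/\sqrt q$.
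\item One layer of plane rotations between $K_1$ and the set $K_{q+1}$, which still carries zeros, multiplies the contents of $K_1$ by $\sqrt q\sin\alpha\le1$.
\end{enumerate}
The depth is $O(d+k/(qb))$, and $\Pi UE=(\sin\alpha)Z$ for the projector $\Pi$ onto $K_1$. Lemma~\ref{lem:amp} gives $W$ with $2p+1=O(\sqrt q)$ uses of $U$ or $U^\top$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Theorem~\ref{th:main} gives $m_k\ge(1-\theta)\,2k/(b-1)$. Since $d\le k/b$, it also gives the upper bound when $\theta$ exceeds a fixed positive constant. We may therefore assume that $\eta=\theta^{1/4}$ is small. Note that
\[
1\le d\le\eta^4k/b,\qquad k\le\eta^4n .
\]
Apply Lemma~\ref{lem:sparse} with $M=\lceil2(1+\eta)k/(b-1)\rceil$. Then $g\ge\eta k$ and $M=O(k/b)$, so
\[
\frac{|J|}n=O\Bigl(\frac b{\eta^2k}+\frac k{\eta n}\Bigr)=O(\eta^2).
\]
Also $|J|\ge k$, because $G$ preserves rank. Round $|J|$ up to a multiple $N$ of $b$. As $b\le\eta^8n$, we have $N\le C_0\eta^2n$ for an absolute constant $C_0\ge1$.

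Put $q=\lfloor1/(2C_0\eta^2)\rfloor$. For small $\eta$ we have $q=\Theta(\eta^{-2})$, $1\le q\le k$ and $(q+1)N\le n$. The network of Lemma~\ref{lem:spare} then has depth $O(d/\eta+\eta k/b)=O(\eta k/b)$.

Now let $Y\in\St(n,k)$ and indices $j_1,\dots,j_k$ be given. Take $G$ from Lemma~\ref{lem:sparse}, a permutation $\Gamma$ that moves $J$ into the first $N$ wires, and $W$ from Lemma~\ref{lem:spare} with $WE=\Gamma GY$. Let $\Gamma'$ be a permutation sending $(e_{j_1},\dots,e_{j_k})$ to $E$. Then $G^\top\Gamma^\top W\Gamma'$ has the prescribed columns. The matrix $G^\top$ costs exactly $M$ factors, since its groups have size $b$. The other three matrices cost $O(\eta k/b)$ factors, by the above and Lemma~\ref{lem:std}(b). Thus $m_k\le(1+O(\eta))\,2k/(b-1)$.
\end{proof}

\section{Proof of Theorem~\ref{th:shuffle}}\label{app:shuffle}

The case $r=1$ is trivial, so let $r\ge2$. Write $b=z^\beta$ and $n=z^\nu$, so that $d=\lceil\nu/\beta\rceil$. Identify a wire with its $\nu$ digits in base $z$, with positions indexed by $\mathbb Z/\nu\mathbb Z$. The shuffle $P$ moves the digit in position $j$ to position $j+\beta$. As $B$ ranges over the factors, $P^{-t}BP^t$ therefore ranges over the group $\mathcal L_t$ of orthogonal matrices that mix only wires agreeing outside the \emph{window}
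\[
\omega_t=\{0,\dots,\beta-1\}-t\beta\pmod\nu .
\]
Any $d$ consecutive windows cover all positions, and
\[
\Sh_m=P^m\mathcal L_{m-1}\cdots\mathcal L_0,\qquad \Sh_m\Sh_{m'}=\Sh_{m+m'}.
\]

\emph{Step 1: if $m\ge6d$, then $\Sh_m$ contains every permutation of digit positions.} Such a permutation is a product of two involutions. An involution exchanges disjoint pairs of digits $(x,y)$, and this can be done for all pairs at once in three rounds:
\[
x\leftarrow x+y,\qquad y\leftarrow x-y,\qquad x\leftarrow x-y\pmod z .
\]
Within a round, each updated digit undergoes a bijection that depends only on a digit that is not updated. So any $d$ consecutive layers can perform a round, by updating each digit in the first window that contains it. Hence $\mathcal L_{m-1}\cdots\mathcal L_0$ contains all permutations of positions. Since $P^m$ is one of them, the same is true of $\Sh_m$. In particular, $I\in\Sh_m$ for all $m\ge6d$.

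Call a family of matrices \emph{cheap} if it lies in $\Sh_m$ for some $m=O(d)$. A product of boundedly many cheap families is cheap.

\emph{Step 2: all permutation matrices and all single layers are cheap.} By Step~1, the family
\[
\Omega=\mathcal L_{d-1}\cdots\mathcal L_0=P^{-d}\Sh_d
\]
is cheap. The map $j\mapsto\beta-1-(d-1)\beta-j$ of positions sends $\omega_t$ to $\omega_{d-1-t}$. It thus conjugates $\Omega$ to $\Omega^\top$, so $\Omega^\top$ is cheap as well.

The sets $\omega_0,\dots,\omega_{d-2},\ \omega_{d-1}\setminus\omega_0$ partition the positions. Run the recursion of Lemma~\ref{lem:std}(b) with the groups at successive levels given by these sets. It shows that every permutation matrix lies in $\Omega^\top\Omega$. Finally, any layer of a network is a product of two factors conjugated by permutations, and every factor lies in $\Omega$.

\emph{Step 3: the orthogonal matrices with $\rank(Q-I)\le b$ are cheap.} We follow Proposition~\ref{prop:core} with $w=n$ and $k=b$, and check that each matrix used there is cheap together with its transpose. For $F\in\Sh_d=P^d\Omega$ and for $\Gamma$ this follows from Step~2. The matrices $H$ and $D$ and the sign matrices consist of $O(1)$ layers.

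The only property required of the orthogonal matrix $T$ is the value of $TE$. Up to a permutation of rows, this value is $a\otimes I_b$, where $a$ is padded with zeros to length $r$. Apply the tree construction of Lemma~\ref{lem:std}(a) to the digits outside $\omega_0$, spreading successively over $\omega_1,\dots,\omega_{d-2},\ \omega_{d-1}\setminus\omega_0$. Use the same blocks for all values of the digits in $\omega_0$. This gives a matrix $T_0\otimes I_b\in\Omega$, where $T_0$ has first column $a$. We take $T$ to be this matrix followed by a permutation, so $T$ and $T^\top$ are cheap.

Hence $W$ and $W^\top$ are cheap. The middle matrix in \eqref{eq:conj} is a single factor, which proves the claim.

\emph{Step 4: general $k$.} An orthogonal $Q$ with $\rank(Q-I)\le k$ acts as the identity on the orthogonal complement of a $k$-dimensional subspace, so it is a product of at most $k$ reflections. Grouping them, we write $Q$ as a product of $\lceil k/b\rceil$ matrices covered by Step~3. Thus all such $Q$ lie in $\Sh_{m_0}$ for one $m_0=O(d\lceil k/b\rceil)$. By Step~1, they lie in $\Sh_m$ for every $m\ge m_0+6d$. \qed

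\end{document}
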